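# Shortfall Probabilities and Self-optimizing Control of Markov Chains

Claude

*Autonomous unpublished manuscript*

*A finite controlled Markov chain depends on an unknown vector parameter, and the probability that the reward misses a given target is to be minimized. Under smoothness and nondegeneracy hypotheses, a necessary and sufficient condition is found for one control to attain the best exponential rate at all parameter values. When the condition holds strictly, ignorance of the parameter costs a power of the horizon, and the exponent is computed. For known convergent parameters the best quantiles of the reward are expanded through the logarithmic term.*

## 0. Summary

Mandl and Hübner [17], continuing [16], judge an adaptive control by the distribution of the reward $C_N$. For converging parameters they identify the best normal limit law, and they give conditions under which the insertion of estimates attains it. On the scale of the central limit theorem, learning is then free. This leaves open what happens to small probabilities, such as the probability $P(C_N<Na)$ of a *shortfall* below a target $a$ smaller than the best average reward. Shortfalls occur on atypical trajectories, which can also mislead the estimates. We ask whether self-optimizing controls exist for this criterion.

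Let $R_N$ be the shortfall probability of a control divided by the least one attainable with known parameter. We treat finite irreducible aperiodic chains with smooth data and observed rewards, whose risk-sensitive optimum is nondegenerate (Assumptions 1 and 2). Controls may depend on $N$ and $a$.

1. A number $\Gamma^*$, defined by Perron roots, decides the question. If $\Gamma^*\le0$, one control makes $R_N$ subexponential for all parameter values. If $\Gamma^*>0$, every control has exponentially large $R_N$ for some value (Theorem 2). The latter can happen although the parameter is identifiable under every control.
2. If $\Gamma^*<0$, the locally minimax order of $R_N$ is $N^\gamma$, where
$$\gamma=\tfrac12\operatorname{tr}H(J-H)^{-1}.$$
Here $J$ is the Fisher information of a tilted chain and $H$ is the curvature of the loss. The exponent is approached at all parameter values simultaneously, even under an unknown transient of size $o(n^{-1/2})$ (Theorem 3). Slower unknown transients are not treated.
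3. Both results need the denominator of $R_N$. Theorem 1 determines it, up to a bounded factor when the parameter is constant. It also expands the best quantiles of $C_N$ under convergent transients, with no condition on their variation. These quantiles contain a term $\kappa\ln N$ which the optimal stationary control does not earn.

For known models, quantile optimization by dynamic programming is treated in [14]. Chernoff-type substitutes are studied in [18], where a gap to the true optimum is observed numerically. The exponential rate of the least shortfall probability is obtained by duality for market models in [11], and the complete market is solved explicitly in [4]. Without control the prefactor is $N^{-1/2}$ [2]. Anomalous exponents for controlled martingales are obtained in [1] by sub- and supersolutions, a method we also use.

For unknown models, the exact logarithmic order of the *expected* loss is classical [10]. Risk-sensitive adaptive control is studied in [7], and [8] shows that rules efficient in the mean can have bad tails. We know of no earlier counterpart of Theorems 2 and 3. The ratio $R_N$ is modelled on the competitive minimax criterion of [9], and the singularity at $H=J$ is akin to Whittle's breakdown [20]. We also borrow the signed root of [15], Blackwell's approachability argument [3], exponential weights [5], reoptimization for the remaining target [13], and the information bound behind [19].

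## 1. Fundamentals

The states $X_0,X_1,\dots$ lie in a finite set $I$, and $X_0$ is fixed. A control $Z$ selects $Z_n$ from a compact subset $\mathbf Z$ of a Euclidean space as a function of $X_0,\dots,X_n$. The passage from $X_n=i$ to $k$ has probability $p(i,k;Z_n,\beta_n)$, where $\beta_n$ belongs to a compact set $A_0\subset R^d$. The reward is
$$C_N=\sum_{n<N}c(X_n,X_{n+1};Z_n).$$

**Assumption 1.** $p$ and $c$ are restrictions of $C^\infty$ functions. The set of pairs $(i,k)$ with $p(i,k;z,\alpha)>0$ does not depend on $(z,\alpha)$, and it forms an irreducible aperiodic graph.

Sums over transitions refer to this graph. $K$ and $\rho$ denote large and small positive constants, which may change unless they carry a subscript. $\Psi$ is the standard normal distribution function. A prime on a function denotes its derivative in $\theta$.

For $f\in R^I$ and real $\theta$ put
$$G(i,z;f,\theta,\alpha)=\frac1\theta\ln\sum_kp(i,k;z,\alpha)\,e^{\theta(c(i,k;z)+f_k)},\tag{1}$$
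extended smoothly to $\theta=0$. The optimality equation of [12] is
$$\Theta+w_i=\max_zG(i,z;w,\theta,\alpha),\qquad i\in I.\tag{2}$$
For $\theta=0$ it is Bellman's equation. For $\theta\ne0$, Brouwer's theorem applied to the vector $e^{\theta w}$ gives a solution. By irreducibility the solution is unique once $\sum w_i=0$, and $|\theta w_i|\le K(1+|\theta|)$. For constant parameter $\alpha$, iteration of (2) yields
$$\max_Z\ \theta^{-1}\ln E^Ze^{\theta C_n}=n\Theta(\theta,\alpha)+O(1+1/|\theta|).\tag{3}$$
Thus $\Theta$ is nondecreasing in $\theta$. It is the maximum of $\Theta_{\mathbf z}$ over stationary controls $\mathbf z$, where $\theta\Theta_{\mathbf z}$ is the logarithm of the Perron root of $\|pe^{\theta c}\|$. Write $\Lambda=\theta\Theta$.

A pair $(\theta_0,\alpha_0)$ with $\alpha_0$ interior to $A_0$ is called *regular* if it has the following two properties.

**(R1)** For data $\mathbf x=(f,\theta,\alpha)$ near $(w(\theta_0,\alpha_0),\theta_0,\alpha_0)$ there is a smooth map $\hat z(i;\mathbf x)\in\mathbf Z$ with
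$$G(i,\hat z;\mathbf x)-G(i,z;\mathbf x)\ge\rho|z-\hat z|^2,\qquad z\in\mathbf Z.$$

**(R2)** At $\alpha_0$ we have $\Lambda''(\theta_0)>0$. If $\theta_0<0$, then moreover $\Lambda(\theta)-\theta\Lambda'(\theta_0)$ is unbounded above on $(-\infty,0]$ and attains its minimum there only at $\theta_0$.

(R1) holds, for instance, if each maximum in (2) is attained at one point, which is either isolated in $\mathbf Z$ or interior with negative definite Hessian. By Lemma 1 below, (R1) makes $\Theta$, $w$ and the maximizer $z(i,\theta,\alpha)$ in (2) smooth.

At a regular pair $\Theta'>0$. Indeed, $2\Theta'(0)=\Lambda''(0)$. Further, $\theta^2\Theta'=\theta\Lambda'-\Lambda$ is positive by (R2) if $\theta<0$, and by convexity of $\Lambda$ on $[0,\infty)$ if $\theta>0$. For $\theta_0\le0$, monotonicity of $\Theta$ makes $\Lambda(\theta)-\theta\Lambda'(\theta_0)$ grow linearly at $-\infty$, so its minimum is stable under perturbation. Hence the regular pairs form an open set.

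We shall use the fact that
$$G(i,\hat z(i;\mathbf x);\mathbf x)-G(i,\hat z(i;\tilde{\mathbf x});\mathbf x)\tag{4}$$
is smooth and nonnegative, and therefore vanishes together with its gradient at $\tilde{\mathbf x}=\mathbf x$.

Fix $\alpha$. Let $\sigma^2=(\theta\Theta_{\mathbf z})''$, with $\mathbf z=z(\cdot,\theta,\alpha)$ held fixed in the differentiation, and let
$$D=-\partial_t^2\,\Theta_{z(\cdot,t,\alpha)}(\theta)\big|_{t=\theta}\ge0.$$
Differentiating the first order condition in $t$ along $t=\theta$ gives $\Lambda''=\sigma^2+\theta D$. Define
$$\kappa=\frac{D}{2\Lambda''},\qquad\lambda=\frac12-\theta\kappa=\frac{\sigma^2}{2\Lambda''}.\tag{5}$$

Finally, let $\xi=\theta(c+w_k-w_i-\Theta)$. At $z=z(i,\theta,\alpha)$, again held fixed in the differentiation, (2) gives
$$\sum_kpe^\xi=1,\qquad\sum_kpe^\xi\xi'=0,\qquad\xi'=c-\Lambda'+(\theta w_k)'-(\theta w_i)'.\tag{6}$$
So $\xi'$ is the martingale part of the reward in the *tilted chain* $\|pe^\xi\|$. In this chain the stationary means of $c$, $\xi$ and $\xi'^2$ are $\Lambda'$, $\theta^2\Theta'$ and $\sigma^2$.

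## 2. General results for a varying parameter

Fix a regular pair $(\theta_0,\alpha_0)$ and a short interval $T=[\theta_0-4\eta,\theta_0+4\eta]$ of regular values, not containing $0$ unless $\theta_0=0$. In Sections 2 and 3, all $\beta_n$ and a *reference value* $\alpha$ lie within a small distance $\delta$ of $\alpha_0$. Put
$$b_n=\sup_{j\ge n}|\beta_j-\alpha|.$$
Constants are uniform in these data. Unless stated otherwise, $\Theta,w,\Lambda,\kappa,\lambda$ refer to $\alpha$.

**Lemma 1.** For small $\eta$ and $\delta$ the equations
$$\Theta_n+w_n(i)=\max_zG(i,z;w_{n+1},\theta,\beta_n),\qquad n\ge0,\quad\theta\in T,\tag{7}$$
have a solution smooth in $\theta$, such that $\Theta_n-\Theta$ and $w_n-w$ are $O(b_n)$ in $C^4(T)$.

*Proof.* Regard (7) as an equation for a bounded sequence $(w_n)$ in $R^I$ modulo constants. By (R1) it is smooth in this sequence, in $\theta$ and in $\beta\in\ell^\infty$. Its linearization at the stationary solution is $(f_n)\mapsto(f_n-\tilde Pf_{n+1})$, where $\tilde P$ is the tilted matrix. Modulo constants $\tilde P$ has spectral radius below one, so the linearization is invertible.

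The implicit function theorem gives a locally unique solution, smooth in $(\theta,\beta)$. By uniqueness its $n$-th term is the initial term of the solution for $(\beta_n,\beta_{n+1},\dots)$. This sequence is at distance $b_n$ from the constant sequence $\alpha$, for which the solution is that of (2). □

The next lemma gives the exponential rate. We include a proof because for $\theta<0$ the function $\Lambda$ need not be convex.

**Lemma 2.** Let $\alpha=\alpha_0$, $0\ne\theta\in T$ and $a=\Lambda'(\theta)$. Let $m\to\infty$, $y/m\to a$ and $\delta\to0$. Then both $\sup_ZP^Z(C_m\ge y)$ and the probability of $C_m\ge y$ under $z(\cdot,\theta,\alpha_0)$ have the form
$$1-\Psi\Big(\sqrt m\,\big(\theta\sqrt{2\Theta'(\theta)}+o(1)\big)\Big).$$

*Proof.* We must show that the rare tail has exponent $\theta^2\Theta'=\theta a-\Lambda(\theta)$. Replacing all $\beta_n$ by $\alpha_0$ changes probabilities by a factor $e^{O(\delta m)}$, so let $\beta_n=\alpha_0$.

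The function $\theta\Theta_{\mathbf z}$ of the stationary control is tangent to $\Lambda$ at $\theta$. It is analytic, convex and not linear, hence strictly convex. The large deviation theorem for finite chains [6, Section 3.1] gives the assertion for this control. If $\theta>0$, Chebyshev's inequality and (3) show that no control does better.

Let $\theta<0$ and fix any control. Take $a_1<a$ and put $e_1=\sup_{\vartheta\le0}(\vartheta a_1-\Lambda(\vartheta))$. By (R2), $e_1\to\theta a-\Lambda(\theta)$ as $a_1\uparrow a$. Divide time into blocks of length $l$. In a block with reward $C$, replace the conditional law $P$ by the law $\hat P$ proportional to $e^{\vartheta C}P$, where $\vartheta<0$ depends on the past. By (3), the vector
$$Y=\big(C-la_1-K,\ \ln(d\hat P/dP)-le_1-K\big)$$
satisfies $(|\vartheta|,1)\cdot Y\le0$ on every path.

Let $W$ be the sum of the earlier vectors $Y$, and $W^+$ its coordinatewise positive part. Choose $\vartheta$ so that $(|\vartheta|,1)$ is proportional to $W^++(1,1)$. Then
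$$|(W+Y)^+|^2\le|W^++Y|^2\le|W^+|^2+3|Y|+|Y|^2.$$
For fixed $l$ the second moment of $Y$ is bounded uniformly in $\vartheta$, since a block has finitely many paths whose $P$-probabilities are bounded below. Hence $\hat E|W^+|^2=O(m)$ at time $m$; an incomplete last block is left unchanged.

For large $m$, with $\hat P$-probability at least $1/2$, we therefore have both $C_m\le m(a_1+2K/l)$ and $\ln(d\hat P/dP)\le m(e_1+2K/l)$. For large $l$ this gives $P(C_m<y)\ge\frac12e^{-m(e_1+2K/l)}$. Let $l\to\infty$ and $a_1\uparrow a$. □

For a function $V$ on $T$ with $V'>0$ and $(\theta V)''>0$, define
$$F[V](y)=1-\Psi(x),\qquad x=\theta\sqrt{2V'(\theta)},\qquad\text{where }(\theta V)'(\theta)=y.\tag{8}$$
We call $\theta$ the *saddle point*. Note that $x^2/2=\theta y-\theta V(\theta)$, and that $F[V+c](y)=F[V](y-c)$ for a constant $c$. Put $\phi_\theta(s)=(e^{\theta s}-1)/\theta$, with $\phi_0(s)=s$.

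**Lemma 3.** Let $V/m$ and $\Delta$ be bounded in $C^4(T)$. Let $V'/m$ and $(\theta V)''/m$ be positive and bounded away from zero, and let the saddle point stay away from the ends of $T$. With $f=(4\pi V')^{-1/2}e^{-x^2/2}$, as $m\to\infty$,
$$F[V+\Delta](y)-F[V](y)=f\,\Big(\phi_\theta(\Delta)+\frac B{(\theta V)''}+O(m^{-2})\Big).\tag{9}$$
Here $B$ is a smooth function of $(\theta,\Delta,\Delta',V''/V')$. For $\theta\ne0$ and $\xi=\theta\Delta$,
$$2\theta B=\frac{(\theta V)''}{\theta^2V'}(\xi e^\xi-e^\xi+1)-\xi'^2e^\xi.$$

*Proof.* Let $\theta_t,x_t$ correspond to $V_t=V+t\Delta$ at the same $y$. Differentiation gives
$$\partial_t\frac{x_t^2}2=-\theta_t\Delta(\theta_t),\qquad\partial_tx_t=-\frac{\Delta(\theta_t)}{\sqrt{2V_t'(\theta_t)}}.\tag{10}$$
The second formula extends to $\theta_t=0$ by continuity in $y$. With errors $O(m^{-2})$,
$$\theta_t-\theta=-\frac{t\xi'}{(\theta V)''},\qquad\frac{x^2-x_t^2}2=t\xi-\frac{t^2\xi'^2}{2(\theta V)''},\qquad\frac{V_t'(\theta_t)}{V'}=1+t\,\frac{2\Delta'-\Delta V''/V'}{(\theta V)''}.$$
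Integrating $-\partial_t\Psi(x_t)$ over $[0,1]$ gives (9) with
$$B=\int_0^1e^{t\xi}\Big(\frac{tV''}{2V'}\Delta^2-t(\xi'+\Delta)\Delta'-\frac{t^2}2\xi'^2\Delta\Big)dt.$$
For $\theta\ne0$, substitute $\Delta'=(\xi'-\Delta)/\theta$ and integrate. □

We now construct comparison functions. Evaluate $B$ for $V=m\Theta$, $\Delta=c+w_k-w_i-\Theta$ and $z=z(i,\theta,\alpha)$. By (6), the mean of $\sum_kpB$ under the stationary law of the tilted chain is $(\Lambda''-\sigma^2)/(2\theta)=\kappa\Lambda''$. By continuity it equals $\kappa\Lambda''$ at $\theta=0$ too. Hence the Poisson equation
$$\sum_kpe^\xi(u_k-u_i-\kappa)+\frac1{\Lambda''}\sum_kpB=0\tag{11}$$
has a solution $u_i(\theta)$ smooth in $(\theta,\alpha)$.

Let $\chi$ be the fourth power of a smooth function with values in $[0,1]$, equal to $0$ for $|\theta-\theta_0|\le\eta$ and to $1$ for $|\theta-\theta_0|\ge2\eta$. Then $|\chi'|+|\chi''|\le K\sqrt\chi$. For $m=N-n$ and $\iota\in\{0,1\}$ put
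$$r_n=m^{-3/2}+K_1(b_n/m+\iota b_n^2),\qquad s_n=\sum_{j=n}^{N-1}r_j,\qquad S_n=\sum_{j<n}\Theta_j,$$
$$V_n^\pm(i,\cdot)=S_N-S_n+w_n(i)+\kappa\ln m+u_i/m\pm(\epsilon m\chi+s_n).\tag{12}$$
Write $F_n^\pm(i,y)=F[V_n^\pm(i,\cdot)](y)$.

Let $a_\pm=\Lambda'(\theta_0\pm3\eta,\alpha_0)$. For a target $y$, the reward still required per step is $a_n=(y-C_n)/m$. The *steering control aimed at $y$* uses
$$Z_n=z(X_n,\theta_n^*,\alpha),\qquad\Lambda'(\theta_n^*,\alpha)=a_n,\tag{13}$$
until $a_n$ leaves $(a_-,a_+)$. After an exit through $a_\pm$ it uses $z(\cdot,\theta_0\pm3\eta,\alpha_0)$. It does not require knowledge of the sequence $\beta$.

**Proposition 1.** There are $\epsilon,K_1,\delta,M$ such that, for large $N$ and $y/N\in(a_-,a_+)$, every control satisfies
$$P^Z(C_N\ge y+M)\le F_0^+(X_0,y),$$
and some control satisfies
$$P^Z(C_N\ge y-M)\ge F_0^-(X_0,y).$$
If $\iota=1$, the steering control aimed at $y$ has the latter property.

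*Proof.* We choose $\epsilon$ small, then $K_1$ large, and then $m_0$ large and $\delta$ small. For $m\ge m_0$ we may thus assume $r_n\le m^{-3/2}+b_n$ and $s_n/m\le3/m+b_n$. The constants in the following estimates do not depend on $\epsilon$ or $K_1$.

Let $X_n=i$, $Z_n=z$ and $a_n\in(a_-,a_+)$. Let $\theta$ be the saddle point of $F_n^\pm(i,y-C_n)$. Put
$$\ell=\Theta_n+w_n(i)-G(i,z;w_{n+1},\theta,\beta_n)\ge0,\qquad\omega=\epsilon\sqrt{\chi(\theta)}+b_n+\frac{\ln m}m.$$
At $\theta$, the function $V_n^\pm/m-\Theta$ and its first two derivatives are $O(\omega)$. For a transition to $k$, apply Lemma 3 with
$$\Delta=c+V_{n+1}^\pm(k)-V_n^\pm(i)=c+w_{n+1}(k)-w_n(i)-\Theta_n\mp(\epsilon\chi+r_n)+\frac{u_k-u_i-\kappa}m+O(m^{-2}).$$
Average (9) over $k$. Up to $O(\omega)$, the coefficient of $1/m$ is the left side of (11) with $z$ in place of $z(i,\theta,\alpha)$. By (R1) these two actions differ by $O(\sqrt\ell+b_n)$. The conditional mean increment of $F_n^\pm(X_n,y-C_n)$, divided by $f$, is therefore
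$$\phi_\theta\big(-\ell\mp(\epsilon\chi+r_n)\big)+O\big((\sqrt\ell+\omega)/m\big).\tag{14}$$

For the upper sign the first term is at most $-\rho(\ell+\epsilon\chi+r_n)$. After completing squares, (14) is at most $-\rho r_n+Kb_n/m+Km^{-2}\ln m\le0$.

For the lower sign (14) is at least
$$\rho(\epsilon\chi+r_n)-K\ell-K(\sqrt\ell+\omega)/m.$$
If $\iota=0$, choose the action with $\ell=0$. If $\iota=1$, use (13); then $\theta_n^*-\theta=O(\omega)$, and (4) gives $\ell\le K\omega^2$. In both cases the subtracted terms are at most
$$K\big(\epsilon^2\chi+b_n/m+\iota b_n^2+m^{-2}\ln^2m\big),$$
so (14) is nonnegative.

We have obtained a supermartingale and a submartingale. Stop them when $m=m_0$ or when $a_n$ leaves $(a_-,a_+)$. It remains to compare them with the conditional probabilities at that time.

If $m=m_0$, then $|C_N-y|\le Km_0$ surely, and a large $M$ makes the comparison trivial. At an earlier exit, $a_n$ is within $O(1/m)$ of an end point, and $\chi=1$ near the saddle point. Define the strictly increasing function $t(\cdot)$ by $t(\Lambda'(\theta))=\theta\sqrt{2\Theta'(\theta)}$ at $\alpha_0$. Then
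$$F_n^\pm=1-\Psi\big(\sqrt m\,(t(a_n\mp\epsilon)+o(1))\big),\qquad m_0\to\infty,\quad\delta\to0.$$
By Lemma 2, $F_n^+$ exceeds the conditional probability of $C_N\ge y$ under any control. By the same lemma, $F_n^-$ is below that probability under the stationary control prescribed after the exit, which we use also when $\iota=0$. Optional stopping completes the proof. □

## 3. Control with known parameters

The best quantile of the reward at level $\Psi(x)$ is
$$Q_N(x)=\sup\{y:\ \sup_ZP^Z(C_N\ge y)\ge1-\Psi(x)\}.$$

**Theorem 1.** Let Assumption 1 hold, let $(\theta_0,\alpha_0)$ be regular, and let $\beta$ and $\alpha$ be as in Section 2. Put $\varepsilon_N=1+\sum_{n<N}b_n/(N-n)$. Then, uniformly for $|\theta-\theta_0|\le\eta/2$,
$$Q_N\Big(\theta\sqrt{2S_N'(\theta)}\Big)=(\theta S_N)'(\theta)+\kappa(\theta)\ln N+O(\varepsilon_N).\tag{15}$$
If $\theta_0<0$ and $y=(\theta S_N)'(\theta)$, then
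$$\inf_ZP^Z(C_N<y)=N^{-\lambda(\theta)}\exp\big(\theta S_N(\theta)-\theta y+O(\varepsilon_N)\big).\tag{16}$$
The steering control aimed at $y+M$ attains (16) with $\varepsilon_N+\sum_{n<N}b_n^2$ in place of $\varepsilon_N$.

*Proof.* Where $\chi=0$ we have $V_0^\pm-S_N=\kappa\ln N\pm s_0+O(1)$. Also $s_0=O(\varepsilon_N+\iota\sum_{n<N}b_n^2)$. Apply (10) with $V=S_N$ at $y=(\theta S_N)'(\theta)$.

For (15) take $\iota=0$ and $\Delta=V_0^\pm-S_N-\kappa(\theta)\ln N\mp K\varepsilon_N$, where $\kappa(\theta)$ is frozen at the given $\theta$. The saddle point moves by $O(N^{-1}\ln N)$. For large $K$, therefore, $\Delta(\theta_t)$ is negative for the upper sign and positive for the lower. So $F_0^+$ at $y+\kappa\ln N+K\varepsilon_N$ is below $F[S_N](y)$, and $F_0^-$ at $y+\kappa\ln N-K\varepsilon_N$ is above it. Proposition 1 gives (15).

For (16) take $\Delta=V_0^\pm\pm M-S_N$. The saddle point moves by $O((\ln N+s_0)/N)$, so it stays where $\chi=0$ if $\delta$ is small. By (10),
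$$x_1^2/2=\theta y-\theta S_N(\theta)-\theta\kappa\ln N+O(1+s_0).$$
Since $-x_1\asymp\sqrt N$, we have $\Psi(x_1)\asymp N^{-1/2}e^{-x_1^2/2}$. Now apply Proposition 1, first with $\iota=0$ and then with $\iota=1$. □

If $\beta_n\to\alpha$, then $\varepsilon_N=o(\ln N)$, and $\varepsilon_N$ is bounded when $b_n=O(1/\ln n)$. Discarding finitely many initial steps changes $Q_N$ by $O(1)$. Thus (15) applies to every transient with a regular limit, damped oscillations included.

**Corollary 1.** Let $(0,\alpha_0)$ be regular and $\beta_n\to\alpha_0$. For fixed $x$,
$$Q_N(x)=S_N(0)+x\sqrt{2S_N'(0)}+\kappa(0)\ln N+O(\varepsilon_N).$$
For constant parameter and $\zeta=\Lambda''(0)$ this reads
$$Q_N(x)=N\Theta(0)+x\sqrt{N\zeta}+\kappa(0)\ln N+O(1).$$

*Proof.* Here $\theta=O(N^{-1/2})$ in (15). Expand at $\theta=0$. □

**Remark 1.** For constant parameter, the first two terms describe the normal law of [17]. The optimal stationary control earns no logarithmic term, as the corollary shows when applied to a model with one action. Yet $\kappa(0)$ can be any positive number. Let the states be independent real variables with mean $\mu>0$ and variance $v>0$. Let $c=zk-z^2/2$, with $\mu$ interior to $\mathbf Z$. Then $z(\theta)=\mu+\theta\mu v+O(\theta^2)$ and $\zeta=\mu^2v$, whence $\kappa(0)=v/2$.

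## 4. Control with unknown parameter: the exponential rate

Let $A$ be a compact convex set with interior points, contained in the interior of $A_0$. Fix a target $a$.

**Assumption 2.** For every $\alpha\in A$ there is $\theta(\alpha)<0$ such that $(\theta(\alpha),\alpha)$ is regular and $\Lambda'(\theta(\alpha),\alpha)=a$.

By (R2), $\theta(\alpha)$ is unique, and it extends smoothly to a neighbourhood of $A$. From now on $\theta,\Theta,w,\lambda$ are evaluated at $(\theta(\alpha),\alpha)$, and $z_\alpha=z(\cdot,\theta(\alpha),\alpha)$. By compactness Theorem 1 holds near these pairs with uniform constants. Put
$$R_N(Z,\beta)=P_\beta^Z(C_N<Na)\Big/\inf_{\tilde Z}P_\beta^{\tilde Z}(C_N<Na).$$
In this section $\beta_n=\alpha$ for all $n$, and we write $R_N(Z,\alpha)$.

Introduce the kernel
$$g_\alpha(i,k;z)=p(i,k;z,\alpha)\,e^{\theta(c+w_k-w_i-\Theta)}=q_\alpha(i,k;z)\,e^{L_\alpha(i,z)},\tag{17}$$
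where $q_\alpha$ is stochastic. By (R1), $L_\alpha(i,z)\ge\rho|z-z_\alpha(i)|^2$, and $L_\alpha(i,z_\alpha(i))=0$.

For a bounded stopping time $\tau$ and a function $Y$ of the trajectory up to $\tau$, define the *weight*
$$\langle Y\rangle_\tau=\sum_{\text{trajectories}}Y\prod_{n<\tau}g_\alpha(X_n,X_{n+1};Z_n).$$
Let $\Pi_n$ be the conditional shortfall probability at time $n$, and let $y_n=Na-C_n$. From (16) and (17),
$$R_N\asymp N^\lambda\Big\langle\Pi_n\exp\big(\theta y_n-\theta(S_N-S_n)\big)\Big\rangle_n.\tag{18}$$
For $n=N$ the expression in brackets is at most one.

For a probability measure $\mu$ on $A$, let $g_\mu=\exp\int\ln g_\alpha\,\mu(d\alpha)$ on the transition graph. Let $\operatorname{Var}\mu$ be the trace of the covariance matrix of $\mu$, and let spr denote the Perron root. Define
$$\Gamma(\mu)=\min_{\mathbf z}\ln\operatorname{spr}\|g_\mu(i,k;\mathbf z(i))\|,\qquad\Gamma^*=\sup_{\operatorname{Var}\mu>0}\frac{\Gamma(\mu)}{\operatorname{Var}\mu}.\tag{19}$$
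For a point mass, $\Gamma(\mu)=0$.

**Lemma 4.** For small $\nu>0$, large $N$, $n\le\nu N$, all $\alpha\in A$ and all controls,
$$R_N(Z,\alpha)\ge\rho\,\big\langle\exp\big(-K(C_n-na)^2/N\big)\big\rangle_n.\tag{20}$$
The constants do not depend on $\nu$.

*Proof.* Let $m=N-n$ and $h=(C_n-na)/m=O(\nu)$. For the remaining problem the saddle point is $\theta+O(h)$. Hence (16) gives
$$\Pi_n\ge\rho\,m^{-\lambda-K|h|}\exp\big(m\theta\Theta-\theta y_n-Kmh^2\big).$$
Use $|h|\ln m\le mh^2+1$ and (18). □

**Lemma 5.** Let $\Gamma^*\le0$. For every $n$ there are a control and an estimate $\hat\alpha\in A$, based on $n$ steps, such that for all $\alpha\in A$
$$\big\langle\exp\big(n|\Gamma^*|\,|\hat\alpha-\alpha|^2\big)\big\rangle_n\le K\exp(Kn^{2/3}\ln n).\tag{21}$$

*Proof.* Use blocks of length $l=\lceil n^{1/3}\rceil$, the last possibly shorter. Before block $j$, let $\mu_j$ have density on $A$ proportional to $\exp\big(n^{-2/3}\sum_{r<j}f_r(\alpha)\big)$, and let $\bar\alpha_j$ be its mean. During the block use a stationary control attaining $\Gamma(\mu_j)$. Afterwards put
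$$f_j(\alpha)=\sum_{t\in\text{block }j}\Big(\ln g_\alpha(X_t,X_{t+1};Z_t)+|\Gamma^*|\,|\alpha-\bar\alpha_j|^2\Big).$$
Both $f_j$ and its Lipschitz constant are $O(l)$. Hoeffding's lemma, applied block by block, gives
$$n^{2/3}\ln\Big(\frac1{|A|}\int_A\exp\Big(n^{-2/3}\sum_jf_j\Big)\Big)\le\sum_j\int f_j\,d\mu_j+Kn^{2/3}.$$
Restricting the integral to $\alpha+(A-\alpha)/n$ shows that the left side is at least $\sum_jf_j(\alpha)-K-dn^{2/3}\ln n$.

Given the past, the sum of $\exp\int f_j\,d\mu_j$ over the paths of block $j$ is at most $K$. Indeed, $\Gamma(\mu_j)+|\Gamma^*|\operatorname{Var}\mu_j\le0$, and the entries of the Perron vectors are uniformly comparable. Summing backwards over the $O(n^{2/3})$ blocks, we bound the sum of $\exp\sum_jf_j(\alpha)$ over all trajectories by the right side of (21).

Finally, let $\hat\alpha$ be the time average of the $\bar\alpha_j$ and use convexity of the square. □

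**Theorem 2.** Let Assumptions 1 and 2 hold. For large $N$,
$$\inf_Z\sup_{\alpha\in A}R_N(Z,\alpha)\le\exp(KN^{2/3}\ln N)\qquad\text{if }\Gamma^*\le0,$$
$$\inf_Z\sup_{\alpha\in A}R_N(Z,\alpha)\ge e^{\rho N}\qquad\text{if }\Gamma^*>0.$$

*Proof.* The first assertion follows from (18) and (21) with $n=N$.

Let $\Gamma(\mu)>0$. As for (2), there is a positive vector $h$ with $\min_z\sum_kg_\mu(i,k;z)h_k=e^{\Gamma(\mu)}h_i$. By Jensen's inequality, every control satisfies
$$\int\langle1\rangle_n\,\mu(d\alpha)\ge\sum_{\text{trajectories}}\prod_{j<n}g_\mu(X_j,X_{j+1};Z_j)\ge\rho e^{n\Gamma(\mu)}.$$
Take $n=\lfloor\nu N\rfloor$. Since $|C_n-na|\le Kn$, (20) gives
$$\sup_\alpha R_N\ge\rho\exp\big(N(\nu\Gamma(\mu)-K\nu^2)\big).$$
Choose $\nu$ small. □

The local form of the criterion involves two matrices. Let $\pi_\alpha$ be the stationary distribution of $\|q_\alpha(i,k;z_\alpha(i))\|$. Taking gradients in $\alpha$ at fixed $z$, and then setting $z=z_\alpha(i)$, define
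$$J(i,\alpha)=\sum_kq_\alpha\,\nabla\ln q_\alpha\,(\nabla\ln q_\alpha)^{\mathsf T},\qquad H(i,\alpha)=\nabla^2L_\alpha(i,z).$$
Let $J(\alpha)$ and $H(\alpha)$ be their means under $\pi_\alpha$. Both are positive semidefinite. We write $\mathbf 1$ for the unit matrix.

**Proposition 2.** For $\alpha,\tilde\alpha\in A$, with all kernels taken at $z=z_\alpha(i)$,
$$\sum_{i,k}\pi_\alpha(i)\,q_\alpha\ln(g_{\tilde\alpha}/q_\alpha)\le\Gamma^*|\tilde\alpha-\alpha|^2.\tag{22}$$
Consequently $H-J\le2\Gamma^*\mathbf 1$ on $A$. Conversely, if $J-H$ is positive definite at a point, then $\Gamma^*<0$ for every sufficiently small $A$ containing that point.

*Proof.* Let $\mu_t$ give mass $1-t$ to $\alpha$ and mass $t$ to $\tilde\alpha$. At $t=0$ the minimum in (19) is attained only at $z_\alpha$. By the derivative formula for a Perron root, the right derivative of $\Gamma(\mu_t)$ at $0$ is therefore the left side of (22). Since $\operatorname{Var}\mu_t=t(1-t)|\tilde\alpha-\alpha|^2$, (22) follows.

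For $v=\tilde\alpha-\alpha\to0$ the left side of (22) is $\frac12v^{\mathsf T}(H-J)v+o(|v|^2)$. This gives the matrix inequality at interior points, and on $A$ by continuity.

For the converse, let $\bar\alpha$ be the mean of $\mu$ and use $\mathbf z=z_{\bar\alpha}$ in (19). Taylor's formula at $\bar\alpha$ and the same derivative formula give
$$\Gamma(\mu)\le\tfrac12\operatorname{tr}\big((H-J)(\bar\alpha)\operatorname{Cov}\mu\big)+K\operatorname{diam}A\cdot\operatorname{Var}\mu.\qquad\square$$

## 5. Control with unknown parameter: the exact price

**Theorem 3.** Let Assumptions 1 and 2 hold and let $\Gamma^*<0$. Put
$$\gamma(\alpha)=\tfrac12\operatorname{tr}\,H(\alpha)\big(J(\alpha)-H(\alpha)\big)^{-1}.$$

(i) For every $\epsilon>0$ there are controls $Z^N$ such that, whenever $\alpha\in A$ and $\beta_n=\alpha+o(n^{-1/2})$,
$$R_N(Z^N,\beta)\le N^{\gamma(\alpha)+\epsilon}\qquad\text{for large }N.$$
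For constant sequences this holds uniformly in $\alpha\in A$.

(ii) For any controls $Z^N$, any $\alpha_0\in A$ and any neighbourhood $U$ of $\alpha_0$,
$$\liminf_{N\to\infty}\frac1{\ln N}\ln\sup_{\alpha\in U\cap A}R_N(Z^N,\alpha)\ge\gamma(\alpha_0).$$

### Proof of (i)

**The control.** It works in cycles and depends on two small numbers $\epsilon_1$ and $\delta$, chosen in this order. Put $n_0=\lceil(\ln N)^{7/5}\rceil$ and $t_0=(\ln N)^{6/5}$.

A cycle begins with the control of Lemma 5 for $n_0$ steps, or for the remaining number of steps if this is smaller. This produces $\hat\alpha$. Choose linear coordinates in which $J(\hat\alpha)=\mathbf 1$ and $H(\hat\alpha)$ is diagonal. By Proposition 2 these changes of coordinates and their inverses are uniformly bounded. For small $\epsilon_1$ the matrix $\bar H=H(\hat\alpha)+\epsilon_1\mathbf 1$ is at most $(1-\rho)\mathbf 1$. Let $U$ be the cube with centre $\hat\alpha$ and half-side $\delta$.

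The cycle continues with a *local stage*. Count its steps by $t=0,1,\dots$, start at $\alpha_0^*=\hat\alpha$, and use
$$Z_t=z_{\alpha_t^*}(X_t),\qquad\alpha_{t+1}^*=\operatorname{proj}_U\Big(\alpha_t^*+\frac{(\mathbf 1-\bar H)^{-1}\mathbf s_t}{t+1}\Big).\tag{23}$$
Here $\mathbf s_t$ is $\nabla\ln q_\alpha(X_t,X_{t+1};Z_t)$ evaluated at $\alpha_t^*$.

Let $q^0(i,k)=q_{\hat\alpha}(i,k;z_{\hat\alpha}(i))$. By (22) there is $\rho_1>0$ such that, for every $\tilde\alpha\in A\setminus U$, the stationary $q^0$-mean of $\ln\big(g_{\tilde\alpha}(i,k;z_{\hat\alpha}(i))/q^0(i,k)\big)$ is at most $-2\rho_1$. An *alarm* occurs at the first $t$ with
$$\sup_{\tilde\alpha\in A\setminus U}\ \sum_{j<t}\ln\frac{g_{\tilde\alpha}(X_j,X_{j+1};Z_j)}{q^0(X_j,X_{j+1})}>t_0-\rho_1t.$$
An alarm ends the cycle, and a new one starts afresh.

Let $m=\lfloor N/\ln N\rfloor$. If no alarm has occurred by time $N-m$, the control enters the final stage described in Step 4. Otherwise the cycles continue until time $N$.

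**Step 1. The transient.** Let $\alpha$ be the true limit and $b_n=\sup_{j\ge n}|\beta_j-\alpha|$. Changing finitely many $\beta_n$ multiplies all probabilities by bounded factors, so assume $b_0\le\delta$. We have $\sum_{n<N}b_n^2=o(\ln N)$, and any $t$ consecutive $b_n$ sum to at most $K\sqrt t$.

In the definition of weights replace $g_\alpha$ by
$$g^{(n)}=p(i,k;z,\beta_n)\,e^{\theta(c+w_{n+1}(k)-w_n(i)-\Theta_n)}=g_\alpha e^{O(b_n)},\qquad\theta=\theta(\alpha).$$
The saddle point in (16) for the target $Na$ is $\theta+O(N^{-1/2})$, and $\varepsilon_N$ is bounded. Hence (18) remains valid. For at most $n_0$ steps, (21) holds with right side $N^{o(1)}$.

**Step 2. The local stage.** Suppose $\alpha\in U$ and put $v_t=\alpha_t^*-\alpha$. We claim that, for any stopping time $\tau\le N$, the weight of the local stage satisfies
$$\Big\langle\exp\Big(\rho_2\sum_{t<\tau}|v_t|^2+\rho_2\tau|v_\tau|^2\Big)\Big\rangle_\tau\le N^{\gamma(\alpha)+\epsilon/2+o(1)}.\tag{24}$$

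Consider a step from state $i$ at absolute time $n$. Write $v=v_t$, $J_i=J(i,\hat\alpha)$ and $H_i=H(i,\hat\alpha)$. By (4),
$$0\le\ln\sum_kg^{(n)}=\tfrac12v^{\mathsf T}H_iv+O(\delta|v|^2+|v|b_n+b_n^2).$$
Let $\tilde P$ be the law obtained by normalizing the kernels $g^{(n)}$. The conditional moments of the score are
$$\tilde E\mathbf s_t=-J_iv+O(\delta|v|+b_n),\qquad\tilde E\mathbf s_t\mathbf s_t^{\mathsf T}=J_i+O(\delta).$$
With bounded symmetric matrices $\psi(i)$ and numbers $\varphi(i)$ to be chosen, put
$$W_t=\tfrac t2\,v_t^{\mathsf T}\bar H(\mathbf 1-\bar H)v_t+\tfrac12v_t^{\mathsf T}\psi(X_t)v_t+\frac{\varphi(X_t)}{t+1}.$$
The projection in (23) does not increase the first term, because its matrix is diagonal. The increment of that term is thus at most
$$\tfrac12v^{\mathsf T}\bar H(\mathbf 1-\bar H)v+v^{\mathsf T}\bar H\mathbf s_t+\frac{\mathbf s_t^{\mathsf T}\bar H(\mathbf 1-\bar H)^{-1}\mathbf s_t}{2(t+1)}.$$
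The change of $v_t$ affects the second term by $O(\delta/(t+1))$. Expanding the exponential to second order gives
$$\begin{aligned}\ln\sum_kg^{(n)}e^{W_{t+1}-W_t}\le{}&\tfrac12v^{\mathsf T}\big[H_i+\bar H(\mathbf 1-\bar H)-\bar HJ_i-J_i\bar H+\bar HJ_i\bar H+(q^0\psi-\psi)(i)\big]v\\&+\frac1{t+1}\big[\tfrac12\operatorname{tr}\bar H(\mathbf 1-\bar H)^{-1}J_i+(q^0\varphi-\varphi)(i)\big]\\&+K\Big(\delta|v|^2+\frac\delta{t+1}+\frac1{(t+1)^2}+|v|b_n+b_n^2\Big).\end{aligned}$$

Choose $\psi$ and $\varphi$ from the Poisson equations that make each square bracket equal to its stationary mean. These means are $H(\hat\alpha)-\bar H=-\epsilon_1\mathbf 1$ and $\gamma(\alpha)+O(\epsilon_1+\delta)$. For small $\epsilon_1$ and then small $\delta$, the right side is at most
$$-\frac{\epsilon_1}4|v|^2+\frac{\gamma(\alpha)+\epsilon/2}{t+1}+K\big((t+1)^{-2}+b_n^2\big).$$
Since $W_0\le K$ and $W_\tau\ge\rho\tau|v_\tau|^2-K$, optional stopping gives (24).

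**Step 3. Alarms.** Call a quantity *negligible* if it tends to zero faster than every power of $N$. All bounds below are uniform in the initial time and state of the cycle. Fix a small $\delta_0>0$. By (21), the event $|\hat\alpha-\alpha|>\delta_0$ has weight at most $e^{-\rho n_0}$. There are three cases.

(a) Suppose $\alpha\notin U$. The kernel $q^0$ is stochastic, so the alarm rule and Step 1 give
$$\langle e^{\rho_1\tau/2}\rangle_\tau\le Ke^{t_0}\tag{25}$$
for every local stopping time not later than the alarm. Since $t_0=o(n_0)$, the product of this bound with $e^{-\rho n_0}$ is negligible.

(b) Suppose $\alpha\in U$ and $|\hat\alpha-\alpha|>\delta_0$. By (24) the weight of the cycle is at most $N^Ke^{-\rho n_0}$, which is negligible.

(c) Suppose $|\hat\alpha-\alpha|\le\delta_0$. Let $M_t$ be the vector of transition counts of the local stage, compensated under $\tilde P$. The Poisson equation for $q^0$ shows that the alarm statistic is at most
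$$-2\rho_1t+K\Big(1+\sqrt t+\delta_0t+|M_t|+\sum_{j<t}|v_j|\Big).$$
For small $\delta_0$, an alarm at time $t$ therefore implies
$$\sum_{j<t}|v_j|^2\ge\rho(t+t_0)\qquad\text{or}\qquad|M_t|\ge\rho(t+t_0).$$
The first event has negligible weight by (24). By Azuma's inequality, the second occurs for some $t$ with $\tilde P$-probability at most $Ke^{-\rho t_0}$. The density of the weight with respect to $\tilde P$ is at most $N^{o(1)}\exp(K\sum|v_j|^2)$. By (24), some moment of this density of order greater than one is therefore at most $N^K$. Hölder's inequality shows that the second event also has negligible weight.

Thus a cycle ending in an alarm has negligible weight, and a cycle cut off by the horizon has weight at most $N^K$. Summing a geometric series, the trajectories with at least one alarm have negligible total weight. By (18) with $n=N$, their contribution to $R_N$ is negligible.

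**Step 4. The final stage.** Let $\alpha^*$ be the estimate at time $N-m$, and put $v=\alpha^*-\alpha$, $y=y_{N-m}$ and $S=S_N-S_{N-m}$. Choose $\eta_1>0$, independent of $\delta$, so small that Theorem 1 applies when $|y/m-a|\le\eta_1$. In that case use the steering control aimed at $y+M$, with reference value $\alpha^*$. Otherwise use $z_{\alpha^*}$.

We claim that, if $\alpha\in U$,
$$\Pi_{N-m}\,e^{\theta y-\theta S(\theta)}\le Km^{-\lambda}e^{Km|v|^2}.\tag{26}$$

In the steering case let $\vartheta$ be the saddle point for $S$ and $y$. The parameters are within $|v|+b_{N-m}$ of the reference value, so the error term in Theorem 1 is $O(1+m|v|^2)$. Strong convexity gives
$$\vartheta S(\vartheta)-\vartheta y\le\theta S(\theta)-\theta y-\rho m(\vartheta-\theta)^2.$$
Moreover, $|\lambda(\vartheta,\alpha^*)-\lambda|\ln m\le\rho m(\vartheta-\theta)^2+m|v|^2+K$. Together these give (26).

In the other case apply Chebyshev's inequality with exponent $\theta+\eta_2\operatorname{sign}(y/m-a)$, where $\eta_2>0$ is small. By the tangency used in Lemma 2, the left side of (26) is at most
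$$K\exp\big(-m(\eta_1\eta_2-K\eta_2^2-K\delta)\big).$$
This is exponentially small in $m$ for small $\eta_2$ and $\delta$, so (26) holds again.

If $\alpha\notin U$, the left side of (26) is at most $e^{Km}$, because a shortfall requires $y\ge-Km$.

The local stage has lasted $\tau\sim N$ steps, while $m=o(N)$. The case $\alpha\notin U$ is therefore negligible by (25) and case (a). In the case $\alpha\in U$, the factor $e^{Km|v|^2}$ is absorbed by (24). From (18), (21), (24) and (26),
$$R_N\le(N/m)^\lambda N^{\gamma(\alpha)+\epsilon/2+o(1)}\le N^{\gamma(\alpha)+\epsilon}.$$
For constant sequences all the estimates are uniform in $\alpha$. □

### Proof of (ii)

By continuity of $\gamma$ we may take $\alpha_0$ interior to $A$. Choose coordinates with $J(\alpha_0)=\mathbf 1$ and $H(\alpha_0)=H=\operatorname{diag}(h_j)$, where $0\le h_j<1$. Let the coordinates of $\alpha$ with $h_j>0$ be independent and uniform within distance $\delta$ of those of $\alpha_0$. Fix the other coordinates at those of $\alpha_0$. If all $h_j$ vanish there is nothing to prove, since $R_N\ge1$.

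We define recursively an auxiliary law $\hat P$ under which the data confirm a part of the current estimation error. Let $\bar\alpha_t$ and $\Sigma_t$ be the conditional mean and covariance of $\alpha$ given $X_0,\dots,X_t$. Given $\alpha$ and the past, let $X_{t+1}$ have distribution
$$q_{\tilde\alpha_t}(X_t,\cdot\,;Z_t),\qquad\tilde\alpha_t=\alpha+H(\bar\alpha_t-\alpha).$$
Put $n=\lfloor\delta N\rfloor$ and $d_t=|Z_t-z_{\bar\alpha_t}(X_t)|$, and define
$$\Omega=\sum_{t<n}\hat Ed_t^2,\qquad\Sigma=\sum_{t<n}\hat E\Sigma_t,\qquad\mathcal E=1+\delta(\Omega+\operatorname{tr}\Sigma).$$
Below, $K$, $\rho$ and the constants in $O(\cdot)$ do not depend on $\delta$, whereas $K_\delta$ may. Since $\operatorname{tr}\Sigma_t\le K\delta^2$,
$$\sum_{t<n}\hat E\,(\delta+d_t)\operatorname{tr}\Sigma_t=O(\mathcal E).$$

For bounded matrices $M(i)$ with $\pi_{\alpha_0}$-mean $\bar M$ we have
$$\sum_{t<n}\hat E\operatorname{tr}M(X_t)\Sigma_t=\operatorname{tr}\bar M\Sigma+O(\mathcal E).\tag{27}$$
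To see this, write $M-\bar M=\psi-q^0\psi$, where $q^0$ is now the tilted matrix at $\alpha_0$. Given $X_0,\dots,X_t$, the law of $X_{t+1}$ is $q^0(X_t,\cdot)+O(\delta+d_t)$. One observation multiplies the posterior density by $1+O(\delta)$, so $\Sigma_{t+1}=\Sigma_t+O(\delta\operatorname{tr}\Sigma_t)$. Up to these errors the sum telescopes, which proves (27).

Expand $L_\alpha$ at $\bar\alpha_t$. The linear term has conditional mean zero. With (27) we get
$$\sum_{t<n}\hat EL_\alpha(X_t,Z_t)\ge\rho\Omega+\tfrac12\operatorname{tr}H\Sigma-O(\mathcal E).$$
Likewise, the mean relative entropy of $\hat P(\cdot\mid\alpha)$ with respect to the law with kernels $q_\alpha$, up to time $n$, is $\frac12\operatorname{tr}H^2\Sigma+O(\mathcal E)$.

By (6), given $\alpha$, the difference $C_n-na$ is the sum of a bounded term, a martingale with bounded increments, and drifts $O(d_t+|\bar\alpha_t-\alpha|)$. Schwarz's inequality and $n\le\delta N$ give $\hat E(C_n-na)^2/N=O(\mathcal E)$.

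Change the measure in (20) to $\hat P(\cdot\mid\alpha)$, apply Jensen's inequality, and average over $\alpha$. We obtain
$$\hat E\ln R_N\ge\rho\Omega+\tfrac12\sum_jh_j(1-h_j)\Sigma_{jj}-K\mathcal E.\tag{28}$$

It remains to bound $\Sigma_{jj}$ from below when $h_j>0$. Let $\mathcal I_j$ be the mutual information between the coordinate $\alpha_j$ and $(X_0,\dots,X_n)$. By independence, conditioning on the other coordinates can only increase it. Compare $\hat P(\cdot\mid\alpha)$ with the law obtained by replacing the $j$-th coordinate of $\tilde\alpha_t$ by that of $\bar\alpha_t$. This law does not depend on $\alpha_j$, and the replaced coordinate changes by $(1-h_j)(\bar\alpha_{t,j}-\alpha_j)$. The mean relative entropy with respect to it bounds the conditional information, so (27) gives
$$\mathcal I_j\le\tfrac12(1-h_j)^2\Sigma_{jj}+K\mathcal E.$$

On the other hand, the mean posterior variance of $\alpha_j$ is nonincreasing in time, so at time $n$ it is at most $\Sigma_{jj}/n$. Since the normal law maximizes entropy for given variance,
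$$\mathcal I_j\ge\tfrac12\ln(n/\Sigma_{jj})-K_\delta\ge\tfrac12\ln N-\delta\Sigma_{jj}-K_\delta.$$
Combining the last two bounds with (28) gives
$$\hat E\ln R_N\ge\sum_j\frac{h_j}{2(1-h_j)}\ln N-K\delta(\Omega+\operatorname{tr}\Sigma)-K_\delta.$$

For small $\delta$, (28) also gives $\Omega+\operatorname{tr}\Sigma\le K(1+\hat E\ln R_N)$, because $\Sigma_{jj}=0$ when $h_j=0$. Hence
$$(1+K\delta)\,\hat E\ln R_N\ge\gamma(\alpha_0)\ln N-K_\delta.$$
Let $N\to\infty$ and then $\delta\to0$. □

**Remark 2.** Rule (23) still inserts an estimate into a stationary control, as in [16] and [17]. It differs from recursive maximum likelihood in two respects. It uses the scores of the tilted chain, so it estimates as if a shortfall were under way. Its gain is close to $(J-H)^{-1}$ instead of $J^{-1}$.

**Remark 3.** Both regimes occur in one elementary model. Let $\mathbf Z=A_0=[-\frac13,\frac13]$ and $A=[-\frac14,\frac14]$. Each step produces a reward, equal to $1$ with probability $\frac12-(z-\alpha)^2$ and to $0$ otherwise. It also produces an independent signal $\pm1$ with probabilities $(1\pm\alpha)/2$. The state is the pair of these outcomes.

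For $0<a<\frac12$, Assumptions 1 and 2 hold with $\Lambda=\ln\frac{1+e^\theta}2$, $\theta(\alpha)=\ln\frac a{1-a}$ and $z_\alpha=\alpha$. One finds
$$L_\alpha=\ln\big(1+2(1-2a)(z-\alpha)^2\big),\qquad H=4(1-2a),\qquad J=\frac1{1-\alpha^2}.$$

Take $z$ equal to the mean of $\mu$ in (19). Hölder's inequality for the reward component and strong concavity of $\ln(1\pm\alpha)$ for the signal give $\Gamma^*\le2(1-2a)-\frac8{25}$. Thus for $0.42<a<\frac12$ the price is polynomial on the whole of $A$, with
$$\gamma(0)=\frac{2(1-2a)}{8a-3}.$$
By Proposition 2, the same formula holds for every $a\in(\frac38,\frac12)$ when $A$ is a sufficiently short interval about $0$.

For $a<\frac38$ we have $H>J$ at $0$. The price is then exponential on every interval about $0$, although the signals alone estimate $\alpha$ at rate $n^{-1/2}$ under any control.

## References

[1] Armstrong, S. N., Zeitouni, O.: Local asymptotics for controlled martingales. Ann. Appl. Probab. 26 (2016), 1467–1494.

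[2] Bahadur, R. R., Ranga Rao, R.: On deviations of the sample mean. Ann. Math. Statist. 31 (1960), 1015–1027.

[3] Blackwell, D.: An analog of the minimax theorem for vector payoffs. Pacific J. Math. 6 (1956), 1–8.

[4] Browne, S.: Reaching goals by a deadline: digital options and continuous-time active portfolio management. Adv. Appl. Probab. 31 (1999), 551–577.

[5] Cesa-Bianchi, N., Lugosi, G.: Prediction, Learning, and Games. Cambridge University Press, 2006.

[6] Dembo, A., Zeitouni, O.: Large Deviations Techniques and Applications, 2nd ed. Springer, 1998.

[7] Duncan, T. E., Pasik-Duncan, B., Stettner, Ł.: Risk sensitive adaptive control of discrete time Markov processes. Probab. Math. Statist. 21 (2001), 493–512.

[8] Fan, L., Glynn, P. W.: The fragility of optimized bandit algorithms. arXiv:2109.13595.

[9] Feder, M., Merhav, N.: Universal composite hypothesis testing: a competitive minimax approach. IEEE Trans. Inform. Theory 48 (2002), 1504–1517.

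[10] Graves, T. L., Lai, T. L.: Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM J. Control Optim. 35 (1997), 715–743.

[11] Hata, H., Nagai, H., Sheu, S.-J.: Asymptotics of the probability minimizing a "down-side" risk. Ann. Appl. Probab. 20 (2010), 52–89.

[12] Howard, R. A., Matheson, J. E.: Risk-sensitive Markov decision processes. Management Sci. 18 (1972), 356–369.

[13] Jasin, S.: Reoptimization and self-adjusting price control for network revenue management. Oper. Res. 62 (2014), 1168–1178.

[14] Li, X., Zhong, H., Brandeau, M. L.: Quantile Markov decision processes. Oper. Res. 70 (2022), 1428–1447.

[15] Lugannani, R., Rice, S.: Saddle point approximation for the distribution of the sum of independent random variables. Adv. Appl. Probab. 12 (1980), 475–490.

[16] Mandl, P.: Estimation and control in Markov chains. Adv. Appl. Probab. 6 (1974), 40–60.

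[17] Mandl, P., Hübner, G.: Transient phenomena and self-optimizing control of Markov chains. Acta Univ. Carolinae Math. Phys. 26 (1985), No. 1, 35–51.

[18] Marthe, A., Bounan, S., Garivier, A., Vernade, C.: Efficient risk-sensitive planning via entropic risk measures. arXiv:2502.20423.

[19] Rissanen, J.: Universal coding, information, prediction, and estimation. IEEE Trans. Inform. Theory 30 (1984), 629–636.

[20] Whittle, P.: Risk-sensitive Optimal Control. Wiley, 1990.
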